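\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1.} \itshape (Informal) }{\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\Tht}{\widetilde{\Theta}}
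\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\title{Gates, queries and qubits in tomography\\ with state-preparation unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Apeldoorn, Cornelissen, Gily\'en and Nannicini showed that estimating a $d$-dimensional pure state to $\ell_2$-error $\eps$ takes $\Tht(d/\eps)$ queries to a preparation unitary and its inverse. We study the total number $T$ of quantum operations needed for this task on a device with $S$ qubits. The device has no quantum access to classical memory, but its classical controller is unrestricted. We assume that $d$ is large, $\eps$ is below an absolute constant, and $\mathrm{polylog}(d/\eps)\le S\le d$.

For algorithms that run adaptively chosen circuits and measure at the end of each one, we prove that the optimal number of operations is
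\[
 T=\Tht\Big(\min\Big\{\frac d{\eps^2},\ \frac{d^{4/3}}{S^{1/3}\,\eps}\Big\}\Big).
\]
This is one point of a tight trade-off $Q^2TS=\Tht(d^4/\eps^3)$, valid when the number $Q$ of queries is below a small constant times $d/\eps^2$.

For algorithms with arbitrary mid-circuit measurements and feed-forward we prove the weaker bound $Q^3TS=\Omt(d^5/\eps^4)$ in the same range of $Q$. It is still tight for nearly query-optimal algorithms. In particular, for $\eps\le1/\mathrm{polylog}(d)$, tomography with $\Ot(d/\eps)$ operations needs $\Omt(d)$ qubits, and $\Ot(d)$ qubits suffice. The lower bounds extend to trace-norm tomography of rank-$r$ states, with $dr$ in place of $d$. We obtain them by continuing the algorithm analytically to complex phases.
\end{abstract}

\section{Introduction}

When a quantum algorithm produces its answer as a vector of amplitudes, reading out that vector can be the most expensive part of the computation. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite{ACGN} determined how often the algorithm has to be run. Given a unitary $U$ with $U\ket0=\sum_{j\in[d]}\alpha_j\ket j$, an estimate of $\alpha$ with $\ell_2$-error $\eps$ costs $\Tht(d/\eps)$ controlled uses of $U$ and $U^\dagger$. Sampling costs $\Tht(d/\eps^2)$.

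Their algorithm pays for this saving in other resources. It keeps a register of $\Ot(d)$ qubits and accesses it with $\Ot(d/\eps)$ indexed-SWAP gates. Each of these compiles to $O(d)$ elementary gates, for a total of $\Ot(d^2/\eps)$. Sampling needs only logarithmically many qubits and logarithmically many gates per query. In this paper we ask how far the overhead can be reduced. It turns out that either the extra gates or the extra qubits can be removed, but not both.

We write $Q$ for the number of queries, $T\ge Q$ for the total number of quantum operations, and $S$ for the number of qubits. Classical time and memory are free. The symbols $\Ot$, $\Omt$ and $\Tht$ hide factors polylogarithmic in $d/\eps$.

\paragraph{Related work.}
With few qubits, one can estimate the amplitudes one at a time by amplitude estimation~\cite{BHMT}, which takes $\Ot(d^{3/2}/\eps)$ operations. Chen, Gily\'en and de Wolf~\cite{CGW} gave a time-efficient algorithm with $\Ot(d/\eps)$ queries based on iterative refinement: one repeatedly amplifies the difference between the state and its current estimate. (Haah et al.~\cite{HKOT} use a related bootstrapping idea for unitaries.) The algorithm of~\cite{CGW} stores the current estimate in a classical memory that can be read in superposition (QRAM). Its authors ask whether their main application, computing a top eigenvector, can do without such a memory.

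Counting circuits shows that one look-up in a generic table needs almost as many gates as the table has entries; see Jaques and Rattew~\cite{JR}. This does not give a lower bound for tomography. An algorithm need not perform any look-ups, and many look-ups together can be about as cheap as one~\cite{BBG,Kre,HKW}. Known lower bounds for learning states with limited quantum memory or limited entanglement, such as~\cite{CCHL,KLMR,NZ}, count copies of the state. The time--space trade-offs of Klauck, \v Spalek and de Wolf~\cite{KSW} count queries. Bounds of this kind cannot detect the cost we study, because polylogarithmically many qubits already allow $\Ot(d/\eps)$ queries. To our knowledge, the best previous lower bound on $T$, for any $S$, was the query bound of~\cite{ACGN}.

\paragraph{Our results.}
We begin with an algorithm. It splits $\alpha$ into blocks of length $k$, amplifies one block at a time, and refines an estimate of that block in many runs that proceed side by side.

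\begin{informal}{Theorem~\ref{thm:alg}}
For $\mathrm{polylog}(d/\eps)\le S\le k\le d$, pure-state tomography is possible on $S$ qubits with $Q=\Ot\big(\frac{d^{3/2}}{\eps\sqrt k}\big)$ and $T=\Ot\big(\frac{d^{3/2}}{\eps\sqrt k}+\frac{dk}{\eps S}\big)$, without QRAM and without mid-circuit measurements.
\end{informal}

Our main result is that this whole family is optimal among algorithms with few mid-circuit measurements. Its query-optimal end, $k=d$, is optimal among all algorithms.

\begin{informal}{Theorem~\ref{thm:main}}
Let $d$ be large and $\eps$ small. For a constant $c>0$, every pure-state tomography algorithm with $Q\le cd/\eps^2$ satisfies
\[
 Q^3\,T\,S=\Omt(d^5/\eps^4).
\]
If it makes at most $cd/\eps$ mid-circuit measurements, it also satisfies
\[
 Q^2\,T\,S=\Omt(d^4/\eps^3).
\]
For trace-norm tomography of states of rank at most $r\le d/4$, the same holds with $dr$ in place of $d$.
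\end{informal}

Measurements that end a circuit are not mid-circuit measurements, and their number is not restricted. The second bound therefore covers the usual setting in which a classical computer submits a circuit, receives the outcome, and chooses the next circuit. This is the model of~\cite{CGW} without its QRAM, and the pure-state algorithm of~\cite{ACGN} also has this form. The first bound covers the full model of~\cite{ACGN}, with feed-forward. Both bounds remain true if an indexed-SWAP on registers of consecutive qubits counts as a single operation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l|c|c||}
\hline
Class of algorithms & Upper bound on $T$ & Lower bound on $T$\\
\hline\hline
$\Ot(d/\eps)$ queries, any measurements & $\frac d\eps\cdot\frac dS$ & $\frac d\eps\cdot\frac dS$\\
\hline
Any $Q$, no mid-circuit measurements & $\frac d\eps\cdot(\frac dS)^{1/3}$ & $\frac d\eps\cdot(\frac dS)^{1/3}$\\
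\hline
Any $Q$, any measurements & $\frac d\eps\cdot(\frac dS)^{1/3}$ & $\frac d\eps\cdot(\frac dS)^{1/4}$\\
\hline
\end{tabular}
\caption{Our bounds for pure-state tomography when $\mathrm{polylog}(d/\eps)\le S\le d$ and $\eps\le d^{-1/3}$, up to polylogarithmic factors. Corollary~\ref{cor:tight} also covers larger $\eps$. We do not close the gap in the last row.}
\label{tab}
\end{table}

Table~\ref{tab} collects the consequences. With QRAM, polylogarithmically many qubits and $\Ot(d/\eps)$ operations suffice. Thus QRAM provably saves a polynomial factor in high-precision tomography on a small device.

For the lower bounds we use states with amplitudes proportional to $e^{\ci\theta_j}$, and we let the phases $\theta_j$ be complex. The final state of an algorithm is then an entire function of $\theta$. If the algorithm learns $\Omega(d)$ bits at scale $\eps$, this function must have norm $e^{\Omega(d)}$ at imaginary parts of size $O(\eps)$. One query can contribute a factor $e^{O(\eps)}$, which recovers the query bound.

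We show that growth at this rate requires gates that are tuned to $\theta$. Consider a unitary stretch of the computation that makes $q$ queries and can be described with $B$ bits, where $S\le B\le d$. For typical $\theta$, every such stretch contributes only
\[
 \exp\Big(O\big(\eps S+\eps q\sqrt{B/d}\big)\Big).
\]
The key observation is that a query can raise the degree in the variables $e^{\ci\theta_j}$ easily, but the degree in the variables $e^{-\ci\theta_j}$ only with small amplitude. A single matrix entry of a circuit can also be read backwards in time, which exchanges the two degrees, so both are small. Cutting the algorithm into stretches of the right length then gives the trade-off. Feed-forward needs a second argument, which is based on integration by parts.

\section{Preliminaries}

\subsection{Notation and computational model}\label{sec:model}

We write $[d]=\{0,\dots,d-1\}$, and we take dimensions and ranks to be powers of two. The symbol $\nrm\cdot$ denotes the $\ell_2$-norm of a vector and the operator norm of a matrix. For matrices, $\nrm\cdot_1$ and $\nrm\cdot_2$ are the trace and Frobenius norms. Inner products are conjugate-linear in the first argument.

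An algorithm is a randomized classical controller attached to $S$ qubits, which start in $\ket{0^S}$. At each step the controller uses all earlier outcomes to choose one of the following operations.
\begin{enumerate}
\item A \emph{gate}: any unitary on one or two qubits.
\item A \emph{query}: $U$ or $U^\dagger$ on any chosen qubits, possibly controlled by another qubit.
\item A \emph{mid-circuit measurement}: a computational-basis measurement of one qubit.
\item A \emph{readout}: a computational-basis measurement of all qubits, followed by a reset to $\ket{0^S}$.
\end{enumerate}
The numbers $T$, $Q$ and $M$ are worst-case bounds on the numbers of operations, queries and mid-circuit measurements, with $Q,M\le T$. The controller halts before exceeding them, so they hold for every sequence of outcomes. A tomography algorithm must succeed with probability at least $2/3$ for every state and every unitary that prepares it.

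\subsection{Vector encodings}

A unitary $W$ \emph{encodes} $x\in\C^k$ if $(\bra0\otimes I)W\ket0\ket0=x$, where the first register holds ancillas. The next lemma is the rank-one case of uniform singular value amplification. (For $\lambda\le1$, rotating one extra ancilla suffices.)

\begin{lemma}[{\cite{LC}, \cite[Theorem 30]{GSLW}}]\label{lem:amp}
Let $\lambda>0$ and $\beta\in(0,\frac12)$. There is a circuit with $O((1+\lambda)\log\frac{1+\lambda}\beta)$ calls to an $a$-qubit unitary $W$ and its inverse, $O(a)$ gates per call and $O(a)$ qubits, with the following property. If $W$ encodes $x$ and $\lambda\nrm x\le\frac12$, then the circuit encodes $\lambda'x$ for some $\lambda'$ with $|\lambda'-\lambda|\le\beta\lambda$.
\end{lemma}

We also use a simple form of tomography from conditional samples; compare~\cite{ACGN,CGW}.

\begin{lemma}\label{lem:sample}
If $W$ encodes $y\in\C^k$, then $y$ can be estimated to $\ell_2$-error $\beta$, with failure probability $\delta\le\frac13$, from $O(k\beta^{-2}\log\frac1\delta)$ runs of each of two circuits. Each circuit has one controlled call to $W$ and $O(\log k)$ gates.
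\end{lemma}
\begin{proof}
Put a control qubit in $\ket+$. If it is $0$ apply $W$, and if it is $1$ apply Hadamard gates to the data register. Apply a Hadamard gate to the control and measure. The outcome with control $b$, ancillas $0$ and index $j$ has probability $\frac14|y_j+(-1)^bk^{-1/2}|^2$. On this outcome record the vector $(-1)^b\sqrt k\,e_j$, and on all others record $0$. The record has mean $\re y$ and squared norm at most $k$. Using $-\ci W$ gives $\im y$ in the same way.

By Markov's inequality, averaging $O(k/\beta^2)$ records gives error $\beta/3$ with probability $\frac9{10}$. Form $O(\log\frac1\delta)$ such averages and output one that is within $2\beta/3$ of more than half of them.
\end{proof}

Taking $W=U$ gives a tomography algorithm with $O(\log d)$ qubits and $\Ot(d/\eps^2)$ operations.

\subsection{Plurisubharmonic functions}

A continuous real function on $\C^D$ is \emph{plurisubharmonic} if it is subharmonic on every complex line. We call it \emph{admissible} if it is also nonnegative and $2\pi$-periodic in the real part of each coordinate. Our examples all have the form $\max\{0,\ln\nrm{A_1(w)},\dots,\ln\nrm{A_k(w)}\}$, where the $A_i$ are matrix-valued trigonometric polynomials.

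Inside expectations, $\theta$ is uniform on $(\R/2\pi\Z)^D$, $\xi$ is uniform on $\{-1,1\}^D$, and $\omega\in\C^D$ has independent entries that are uniform on the unit circle. The three are independent. For admissible $h$ and real $s$ we set
\[
 R_h(s):=\E\,h(\theta+\ci s\xi).
\]
The proof of the next lemma starts from the standard convexity of Ronkin functions.

\begin{lemma}\label{lem:psh}
Let $h$ be admissible and $s,\gamma>0$.
\begin{enumerate}
\item[(i)] $R_h$ is even and convex. If $h$ vanishes on $\R^D$, then $R_h(s')\le\frac{s'}sR_h(s)$ for $0\le s'\le s$.
\item[(ii)] $\E\max_{t\in\C,\,|t|\le2\gamma}h(\theta+t\xi)\le3R_h(4\gamma)$.
\item[(iii)] $R_h(s/2)\le\E\,h(\theta+s\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(y)=\E\,h(\theta+\ci y)$. For $y,v\in\R^D$, the function $t\mapsto\E\,h(\theta+\ci y+tv)$ is subharmonic and equals $g(y+v\im t)$. A subharmonic function of $\im t$ alone is convex, so $g$ is convex. This gives (i), and shows that $R_h$ is nondecreasing on $[0,\infty)$.

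By the Poisson integral bound, a nonnegative subharmonic function on $|t|\le2\gamma$ is at most three times its mean over the circle $|t|=4\gamma$. On that circle $\E\,h(\theta+t\xi)=R_h(\im t)\le R_h(4\gamma)$. This gives (ii).

Finally, $\im\omega_j$ is a uniform sign times an independent magnitude with mean $2/\pi$. Jensen's inequality gives $\E\,h(\theta+s\omega)=\E\,g(s\im\omega)\ge R_h(2s/\pi)\ge R_h(s/2)$.
\end{proof}

\section{Pure-state tomography with few qubits}

Iterative refinement, as in~\cite{CGW}, loads the current estimate once per query. We reduce the cost of loading in two ways. Parallel runs share one pass over the classical data, and each pass covers only one block of the estimate. The second step spends queries to save gates. Chailloux, Naya-Plasencia and Schrottenloher~\cite{CNS} made a similar exchange for collision finding.

\subsection{Loading a vector into many registers}

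\begin{lemma}\label{lem:load}
Let $p\le k$ be powers of two, let $\beta\in(0,\frac12)$, and let $x\in\C^k$ be a known vector with $\nrm x\le1$. There is a unitary $L$ on $\log k+1$ qubits that encodes a vector within distance $\beta$ of $x$, such that $L^{\otimes p}$ can be implemented with $k\cdot\mathrm{polylog}(k/\beta)$ gates on $p\cdot\mathrm{polylog}(k/\beta)$ qubits. The same holds for the inverse, and when each factor has its own control qubit.
\end{lemma}
\begin{proof}
Complete $x$ to a unit vector in $\C^{2k}$ and prepare it as in~\cite{GR}. This takes $\log k+1$ layers of one-qubit rotations and one layer of phases. In each layer the angle is read from a table of at most $2k$ entries, addressed by the qubits already prepared. Round the angles to $O(\log(k/\beta))$ bits and call the resulting unitary $L$. A layer is implemented by looking up the angle, rotating, and undoing the look-up. In the controlled version only the rotations need the control. It therefore suffices to perform $p$ look-ups in one table.

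For a table with $p$ entries we use the sorting method of Beals et al.~\cite{BBG}. Sort the entries and the requests together by address with a sorting network, placing each entry before the requests for it. Sweep through the list once to copy each entry to these requests, and sort the requests back. This is a Boolean circuit of size $p\cdot\mathrm{polylog}(k/\beta)$. Computing, copying and uncomputing makes it reversible, with the same bound on gates and on clean ancillas.

Split the full table into at most $2k/p$ pieces of $p$ entries and process them one after another, reusing the ancillas. For each piece, look up the low-order bits of all $p$ addresses, and copy an answer to the output only if the high-order bits of its address name that piece.
\end{proof}

\subsection{Blockwise refinement}

\begin{theorem}\label{thm:alg}
Let $1\le p\le k\le d$ be powers of two, let $\eps\in(0,\frac12)$, and let $U\ket0=\sum_{j\in[d]}\alpha_j\ket j$. There is an algorithm without mid-circuit measurements that outputs $\tilde\alpha$ with $\nrm{\tilde\alpha-\alpha}\le\eps$ with probability at least $2/3$, and has
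\[
 S=\Ot(p),\qquad Q=\Ot\Big(\frac{d^{3/2}}{\eps\sqrt k}\Big),\qquad T=\Ot\Big(\frac{d^{3/2}}{\eps\sqrt k}+\frac{dk}{\eps p}\Big).
\]
\end{theorem}
\begin{proof}
Split $\alpha$ into $d/k$ blocks $\alpha_J\in\C^k$ according to the high-order bits of the index. Measure $O(\frac dk\log d)$ copies of the state, let $f_J$ be the observed frequency of block $J$, and put $A_J^2=2f_J+k/d$. Then $\sum_JA_J^2=3$. By the Chernoff bound, with probability $\frac9{10}$ we have $f_J\ge\nrm{\alpha_J}^2/2$ for all blocks with $\nrm{\alpha_J}^2\ge k/d$. In that case $\nrm{\alpha_J}\le A_J$ for every $J$.

Fix a block $J$. The unitary $U$, followed by NOT gates on some high-order bits, encodes $\alpha_J$. Apply Lemma~\ref{lem:amp} with $\lambda=1/(2A_J)$ and $\beta=\eps/4$. This gives a circuit $W$ with $\Ot(\sqrt{d/k})$ queries and gates that encodes a vector $x$ with $\nrm{2A_Jx-\alpha_J}\le\eps A_J/4$. It suffices to estimate $x$ to error $\eps/8$. The error on block $J$ is then at most $\eps A_J/2$, and the total error is at most $\sqrt3\,\eps/2$.

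We construct known vectors $x_0=0,x_1,x_2,\dots$ with $\nrm{x-x_i}\le2^{-i}$, where $x_i$ is encoded exactly by a unitary $L_i$ as in Lemma~\ref{lem:load}. One controlled call to each of $W$ and $L_i$ encodes $(x-x_i)/2$. Lemma~\ref{lem:amp} with $\lambda=2^i$ and $\beta=\frac18$ turns this into an encoding of a vector $y$ with
\[
 \nrm{y-2^{i-1}(x-x_i)}\le\tfrac1{16}.
\]
Lemma~\ref{lem:sample} gives $\tilde y$ with $\nrm{\tilde y-y}\le\frac1{16}$. Hence $x_i+2^{1-i}\tilde y$ is within $2^{-i-2}$ of $x$, and so is its projection onto the unit ball. Applying Lemma~\ref{lem:load} to this projection with $\beta=2^{-i-2}$ defines $L_{i+1}$ and $x_{i+1}$. We stop after $\lceil\log(8/\eps)\rceil$ stages. We choose the failure probabilities in Lemma~\ref{lem:sample} equal, with sum $\frac1{10}$ over all stages and blocks.

A stage consists of $\Ot(k)$ runs of two circuits, each of which makes $\Ot(1/\eps)$ calls to $W$, $L_i$ and their inverses. Execute the runs in batches of $p$ identical circuits. The circuits in a batch call $L_i$ at the same moments, so Lemma~\ref{lem:load} serves them together. A batch thus uses $\Ot(p)$ qubits, $\Ot(p\sqrt{d/k}/\eps)$ queries and $\Ot((p\sqrt{d/k}+k)/\eps)$ operations. There are $\Ot(d/p)$ batches in total.
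\end{proof}

If a table look-up had unit cost, the choice $p=1$, $k=d$ would give $S=\Ot(1)$ and $T=\Ot(d/\eps)$.

\section{Intermezzo: circuits at complex phases}

In this section we bound the growth of short stretches of a computation. For $w\in\C^D$ define a column vector and a row vector by
\[
 \chi_w=\ket0-\frac1{\sqrt D}\sum_{j=1}^De^{\ci w_j}\ket j,\qquad
 \chi^w=\bra0-\frac1{\sqrt D}\sum_{j=1}^De^{-\ci w_j}\bra j ,
\]
where $\ket0,\dots,\ket D$ are distinct basis states of the query register. Let $U_w=I-\chi_w\chi^w$. For real $\theta$ this is a reflection, so it is its own inverse, and
\[
 U_\theta\ket0=\ket{\psi_\theta}:=\frac1{\sqrt D}\sum_{j=1}^De^{\ci\theta_j}\ket j .
\]
Up to the order of the qubits, a query has the form $O_w=I-\chi_w\chi^w\otimes P$, where the orthogonal projector $P$ describes the control. If $w=\theta+\ci u$, then $O_w$ is $O_\theta$ conjugated by a diagonal matrix with entries $1$ and $e^{-u_j}$. Therefore
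\begin{equation}\label{eq:crude}
 \nrm{O_w}\le e^{2\nrm{\im w}_\infty}.
\end{equation}

Until Section~\ref{sec:tomo} we work with deterministic algorithms whose operations come from a finite set $\cI$. Besides queries, one-qubit measurements and the readout, $\cI$ may contain \emph{arbitrary} $S$-qubit unitaries that do not depend on $w$. We put
\[
 \Lambda:=\ln(2|\cI|+T)\ge1 .
\]
A \emph{word} $\pi$ is a sequence of operations, together with an outcome for each measurement and readout. Let $K_\pi(w)$ be the product of the corresponding operators. Here a measurement contributes a projector, and a readout with outcome $y$ contributes $\ket{0^S}\bra y$. We write $q(\pi)$ for the number of queries in $\pi$. There are at most $e^{n\Lambda}$ words of length at most $n$ without readouts.

\begin{definition}
A \emph{window} $\cW$ is a finite decision tree of operations without readouts. We write $\pi\in\cW$ if the word $\pi$ leads from its root to a leaf, and we set $V_\cW(w)=\sum_{\pi\in\cW}\ket\pi\otimes K_\pi(w)$. Define
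\[
 h_{n,q,m}(w):=\max_\cW\ \ln\nrm{V_\cW(w)},
\]
where $\cW$ ranges over the windows with at most $n$ operations, $q$ queries and $m$ measurements on each branch.
\end{definition}

The empty window is allowed, and $V_\cW(\theta)$ is an isometry for real $\theta$. So $h_{n,q,m}$ is admissible and vanishes on $\R^D$. The maximum is taken separately at each $w$. Bounds on $h_{n,q,m}$ therefore hold no matter what the controller has already learned.

\subsection{Windows with few measurements}

A \emph{$q$-query amplitude} is a function $f(w)=\bra\phi K_qO_wK_{q-1}\cdots O_wK_0\ket{\phi'}$, where $\phi,\phi'$ are fixed unit vectors and the $K_i$ are fixed contractions. The workspace may have any finite dimension, and each query may have its own projector $P$, possibly zero. Tensor products show that $f^\ell$ is an $\ell q$-query amplitude. For real $\theta$ we have $O_\theta^\dagger=O_\theta$, so reversing the product shows that $\overline{f(\theta)}$ is also a $q$-query amplitude.

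The following lemma improves on the bound $e^{O(q)}$ that comes from~\eqref{eq:crude}. Its first half is a progress argument in the style of the recording technique~\cite{Zha,HM}.

\begin{lemma}\label{lem:scalar}
If $f$ is a $q$-query amplitude and $y\in\R^D$ has $\nrm y_\infty\le\frac14$, then $\E\,|f(\theta+\ci y)|^2\le e^{6q^2/D}$.
\end{lemma}
\begin{proof}
Expand functions of $\theta$ in the characters $e^{\ci x\cdot\theta}$, $x\in\Z^D$, and let $\nu(x)=\sum_j\max\{-x_j,0\}$. On vector-valued $L^2$ functions, let $\Pi_b$ be the projector onto the frequencies with $\nu(x)=b$. Define $\Pi_{\ge b}$ and $\Pi_{<b}$ accordingly.

A query acts as $I-XY$, where $Y$ is multiplication by $\chi^\theta\otimes P$ and $X$ is multiplication by $\chi_\theta\otimes I$. The operator $X$ has norm $\sqrt2$ and never increases $\nu$. The operator $Y$ increases $\nu$ by at most one. Let $b\ge1$ and $\nu(x)=b$. The coefficient of $Y\Pi_{b-1}\Phi$ at $x$ is
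\[
 -\frac1{\sqrt D}\sum_{j:\,x_j<0}(\bra j\otimes P)\,\widehat\Phi(x+e_j).
\]
This sum has at most $b$ terms, and each pair $(j,x+e_j)$ occurs for only one $x$. By Cauchy--Schwarz, $\nrm{\Pi_bY\Pi_{b-1}}\le\sqrt{b/D}$. Hence
\[
 \Pi_{\ge b}(I-XY)\Pi_{<b}=-\Pi_{\ge b}X\,\Pi_bY\Pi_{b-1}
\]
has norm at most $\sqrt{2b/D}$.

Let $\Phi_t(\theta)=K_tO_\theta\cdots O_\theta K_0\ket{\phi'}$ and $a_t(b)=\nrm{\Pi_{\ge b}\Phi_t}$. Then $a_t(0)\le1$, and for $b\ge1$ we have $a_0(b)=0$ and
\[
 a_{t+1}(b)\le a_t(b)+\sqrt{2b/D}\;a_t(b-1).
\]
By induction $a_q(b)\le\binom qb\sqrt{2^bb!/D^b}$, so $a_q(b)^2\le(2q^2/D)^b/b!$. It follows that
\[
 \sum_x|\hat f(x)|^2e^{\nu(x)}\le e^{2eq^2/D}.
\]
Applying this to the amplitude $\overline f$ gives the same bound with $\nu(-x)$ in place of $\nu(x)$. To finish, use Parseval's identity $\E\,|f(\theta+\ci y)|^2=\sum_x|\hat f(x)|^2e^{-2x\cdot y}$ together with
\[
 e^{-2x\cdot y}\le e^{(\nu(x)+\nu(-x))/2}\le\tfrac12\big(e^{\nu(x)}+e^{\nu(-x)}\big).\qedhere
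\]
\end{proof}

Powers of amplitudes are amplitudes, so the lemma controls all moments. This lets us treat all short words at once.

\begin{proposition}\label{prop:few}
Let $1\le q\le n$ and $B=n\Lambda$, and suppose that $S\le B\le D$. Then $h=h_{n,q,S}$ satisfies
\[
 R_h(1/4)\le2S+8q\sqrt{B/D}.
\]
\end{proposition}
\begin{proof}
Let $\mathcal F$ be the set of matrix entries of the operators $K_\pi$, over all words without readouts that have at most $n$ operations and $q$ queries. These are $q$-query amplitudes, and $|\mathcal F|\le4^Se^B\le e^{4B}$. A window with at most $S$ measurements per branch has at most $2^S$ leaves. Bounding the operator norm by the Frobenius norm gives $h\le2S+\ln\max_{f\in\mathcal F}|f|$.

For every integer $\ell\ge1$, Jensen's inequality and Lemma~\ref{lem:scalar} applied to $f^\ell$ give
\[
 \E\ln\max_{f\in\mathcal F}|f(\theta+\ci\xi/4)|
 \le\frac1{2\ell}\ln\sum_{f\in\mathcal F}\E\,|f(\theta+\ci\xi/4)|^{2\ell}
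 \le\frac{2B}\ell+\frac{3\ell q^2}D .
\]
Take $\ell=\lceil\sqrt{BD}/q\rceil$, which is at most $2\sqrt{BD}/q$ because $q\le B\le D$.
\end{proof}

\subsection{Windows with arbitrary feed-forward}

With many measurements we can no longer afford to bound the leaves separately. Instead we follow the total squared norm through the tree, and show that on average a small damping of each query stops it from growing. For $s>0$ and $n\ge1$ put
\[
 \kappa(s,n):=400\big(s^2+s\sqrt{n\Lambda/D}\big).
\]

\begin{lemma}\label{lem:adaptive}
Let $0<s\le\frac14$, $n\ge1$, $B=n\Lambda$ and $\kappa=\kappa(s,n)$. Let $\phi$ be a fixed unit vector on the $S$ qubits and a reference system, and define
\[
 Z_\cW(w):=\sum_{\pi\in\cW}e^{-2\kappa q(\pi)}\nrm{K_\pi(w)\phi}^2 .
\]
Then $\E\max_\cW Z_\cW(\theta+s\omega)\le1+\kappa e^{-B}$, where $\cW$ ranges over all windows of depth at most $n$.
\end{lemma}
\begin{proof}
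Let $\eta'$ and $\eta$ be independent copies of $s\omega$, and put $z=\theta+\eta'$ and $w=z+\eta$. Let $\cW(z)$ be the first window, in some fixed order, that attains the maximum at $z$. Each $Z_\cW$ is subharmonic in every coordinate, so $Z_{\cW(z)}(z)\le\E_\eta Z_{\cW(z)}(w)$. It therefore suffices to bound $\E\,Z_{\cW(z)}(w)$. Write $u=\im w$, so that $|u_j|\le2s\le\frac12$.

\emph{The effect of one query.} Fix a word of length at most $n$ that has no readouts and ends in a query $O_w$. Let $\Phi=\Phi(w)$ be the vector obtained from $\phi$ just before this query. Define
\[
 F=(\chi^w\otimes P)\Phi,\qquad F_j=\frac{e^{-\ci w_j}}{\sqrt D}(\bra j\otimes P)\Phi,\qquad G_j=\frac FD+2F_j,\qquad v_j=\ip F{G_j}.
\]
The vectors $F$ and $G_j$ are holomorphic in $w$. Since $|u_j|\le\frac12$,
\begin{equation}\label{eq:sizes}
 \nrm F\le2\nrm\Phi,\qquad\Big(\sum_j\nrm{G_j}^2\Big)^{1/2}\le\frac{6\nrm\Phi}{\sqrt D},\qquad\nrm v\le\frac{12\nrm\Phi^2}{\sqrt D}.
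\end{equation}
We have $O_w\Phi=\Phi-\chi_w\otimes F$, as well as
\[
 \nrm{\chi_w}^2=2+\frac1D\sum_j(e^{-2u_j}-1),\qquad(\chi_w^\dagger\otimes P)\Phi=F-\sum_j(e^{-2u_j}-1)F_j .
\]
Expanding the square, and then using $|e^{-2u_j}-1+2u_j|\le16s^2$ and $\sum_j|v_j|\le12\nrm\Phi^2$, we get
\[
 \nrm{O_w\Phi}^2-\nrm\Phi^2=\sum_j(e^{-2u_j}-1)\re v_j\le-2\re\sum_ju_jv_j+192s^2\nrm\Phi^2 .
\]
Put $\zeta_j=u_j+2\ci\eta_j$. Then
\begin{equation}\label{eq:step}
 \nrm{O_w\Phi}^2\le(1+192s^2)\nrm\Phi^2+4\re\Big(\ci\sum_j\eta_jv_j\Big)+2\Big|\re\sum_j\zeta_jv_j\Big| .
\end{equation}
We bound the middle term with $z$ fixed, and the last term with $w$ fixed.

\emph{The term with $\eta$.} Fix $z$, and let $\E_j$ denote the average over $\eta_j$. The vector $\eta_jG_j$ is holomorphic in $\eta_j$ and vanishes at $\eta_j=0$, so $\E_j[\eta_jG_j]=0$. Thus
\[
 \E_\eta[\eta_jv_j]=\E_\eta\ip{F-\E_jF}{\eta_jG_j}.
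\]
Each query contributes at most two coordinates to a term of $F$. So every monomial in the Taylor series of $F$ in $\eta$ involves at most $2n$ variables. These monomials are orthogonal, and $F-\E_jF$ consists of those that involve $\eta_j$. Hence $\sum_j\E_\eta\nrm{F-\E_jF}^2\le2n\,\E_\eta\nrm F^2$. Cauchy--Schwarz and~\eqref{eq:sizes} now give
\begin{equation}\label{eq:eta}
 4\Big|\E_\eta\sum_j\eta_jv_j\Big|\le48s\sqrt{2n/D}\;\E_\eta\nrm\Phi^2\le68s\sqrt{B/D}\;\E_\eta\nrm\Phi^2 .
\end{equation}

\emph{The term with $\zeta$.} The real part of $w$ is uniform modulo $2\pi$ and independent of $(\eta,\eta')$. Conditioning on $w$ therefore affects $(\eta,\eta')$ only through the values $u_j=\im(\eta_j+\eta'_j)$, and different coordinates stay independent. Exchanging $\eta_j$ and $\eta'_j$ shows that $\E[\im\eta_j\mid w]=u_j/2$. Reflecting $\eta_j$ in the imaginary axis shows that $\E[\re\eta_j\mid w]=0$. Given $w$, the $\zeta_j$ are thus independent, have mean zero, and satisfy $|\zeta_j|\le4s$.

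For our fixed word, $v$ is determined by $w$. By Hoeffding's inequality, the conditional probability that $|\re\sum_j\zeta_jv_j|>4s\nrm vt$ is at most $2e^{-t^2/2}$. Define the \emph{excess} of the word as
\[
 \Delta:=2\max\Big\{0,\ \Big|\re\sum_j\zeta_jv_j\Big|-4s\nrm v\sqrt{8B}\Big\}.
\]
Integrating the tail gives $\E[\Delta\mid w]\le8s\nrm ve^{-4B}$. By~\eqref{eq:crude} we have $\nrm\Phi^2\le e^{2n}\le e^{2B}$, and there are at most $e^B$ words. So the sum of the excesses of \emph{all} words has expectation at most $96se^{-B}/\sqrt D\le\kappa e^{-B}$.

By~\eqref{eq:sizes}, the last term of~\eqref{eq:step} is at most $272s\sqrt{B/D}\,\nrm\Phi^2+\Delta$. Together with~\eqref{eq:eta}, this shows that for every word and every $z$,
\begin{equation}\label{eq:node}
 \E_\eta\nrm{O_w\Phi}^2\le(1+\kappa)\,\E_\eta\nrm\Phi^2+\E_\eta\Delta .
\end{equation}

\emph{Summing over the tree.} Fix $z$, and give each node $\pi$ of $\cW(z)$ the weight $e^{-2\kappa q(\pi)}\E_\eta\nrm{K_\pi(w)\phi}^2$. The root has weight $1$. At a gate or a measurement, the weights of the children sum to the weight of the parent. At a query the weight increases by at most $\E_\eta\Delta$, by~\eqref{eq:node} and $e^{-2\kappa}(1+\kappa)\le1$. Hence $\E_\eta Z_{\cW(z)}(w)$ is at most $1$ plus the sum of $\E_\eta\Delta$ over all words. Averaging over $z$ completes the proof.
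\end{proof}

We use the lemma in two ways: for windows that start in $\ket{0^S}$, and for windows that start in an arbitrary state.

\begin{proposition}\label{prop:any}
Let $0<s\le\frac14$, $n,q\ge1$ and $\kappa=\kappa(s,n)$.
\begin{enumerate}
\item[(i)] Let $h^0=\frac12\ln\max_\cW Z_\cW$, with $Z_\cW$ as in Lemma~\ref{lem:adaptive} for $\phi=\ket{0^S}$. Then $h^0$ is admissible and $R_{h^0}(s/2)\le\kappa/T$.
\item[(ii)] The function $h=h_{n,q,n}$ satisfies $R_h(s/2)\le S+2\kappa q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each $Z_\cW$ is the squared norm of a vector-valued trigonometric polynomial, and it equals $1$ for the empty window. So $h^0$ is admissible. Lemma~\ref{lem:psh}(iii), Jensen's inequality and Lemma~\ref{lem:adaptive} give $R_{h^0}(s/2)\le\kappa e^{-n\Lambda}\le\kappa/T$.

For (ii), let $\phi$ be maximally entangled with a reference system of $S$ qubits. A window with at most $q$ queries per branch has $\nrm{V_\cW}^2\le\nrm{V_\cW}_2^2\le2^Se^{2\kappa q}Z_\cW$. The same three steps give $R_h(s/2)\le\frac12(S\ln2+2\kappa q+\kappa)$.
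\end{proof}

\section{Lower bounds}

We first prove the trade-offs for a problem about hidden signs, and then reduce that problem to tomography.

\subsection{Lower bound on recovering signs}

In the \emph{$(D,\gamma)$-sign problem}, an algorithm queries $U_{\theta+\gamma\xi}$ for random $\theta$ and $\xi$. Afterwards a decoder receives $\theta$ and all the outcomes, and guesses $\xi$. The algorithm solves the problem if, for some decoder, the guess is within Hamming distance $D/4$ of $\xi$ with probability at least $\frac12$.

For a deterministic algorithm, define
\[
 \Phi(w)=\sum_\pi\ket\pi\otimes K_\pi(w)\ket{0^S},\qquad H(w)=\max\{0,\ln\nrm{\Phi(w)}\},
\]
where $\pi$ ranges over its complete branches. The function $H$ is admissible. We first show that solving the problem forces $H$ to be large. The last step of the proof is the dimension count of Farhi et al.~\cite{FGGS}.

\begin{lemma}\label{lem:growth}
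If $D\ge1600$ and the algorithm solves the $(D,\gamma)$-sign problem, then $R_H(4\gamma)\ge c_0D$, where $c_0=10^{-4}$. In particular $Q\ge c_0D/(8\gamma)$.
\end{lemma}
\begin{proof}
Let $A=3R_H(4\gamma)$. Call $(\theta,\xi)$ \emph{good} if $\nrm{\Phi(\theta+t\xi)}\le e^{10A}$ for all complex $|t|\le2\gamma$. By Lemma~\ref{lem:psh}(ii) and Markov's inequality, this has probability at least $\frac9{10}$.

Write $\Phi(\theta+t\xi)=\sum_\ell t^\ell\Phi_\ell(\theta,\xi)$, where $\Phi_\ell$ is a homogeneous polynomial of degree $\ell$ in $\xi$. For a good pair, Cauchy's estimate gives $\gamma^\ell\nrm{\Phi_\ell}\le e^{10A}2^{-\ell}$. So at $t=\gamma$, the terms of degree above $\ell_0=\lceil15A\rceil+7$ have total norm at most $2^{-7}$. The remaining terms form a polynomial of degree at most $\ell_0$ on $\{-1,1\}^D$. Its values lie in a subspace that depends only on $\theta$ and has dimension at most $\sum_{\ell\le\ell_0}\binom D\ell$. Let $\Pi_\theta$ be the projector onto this subspace.

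Fix $\theta$, and let $E_\xi$ be the projector onto the branches for which the guess is within distance $D/4$ of $\xi$. For a good pair, the success probability is
\[
 \nrm{E_\xi\Phi(\theta+\gamma\xi)}^2\le\nrm{E_\xi\Pi_\theta\Phi(\theta+\gamma\xi)}^2+2^{-6}\le\Tr(E_\xi\Pi_\theta)+2^{-6}.
\]
A fixed guess is within distance $D/4$ of a random $\xi$ with probability at most $e^{-D/8}$, so $\E_\xi E_\xi\preceq e^{-D/8}I$.

Suppose that $\ell_0\le D/100$. Then $\Tr\Pi_\theta\le e^{0.06D}$, and the overall success probability is at most $\frac1{10}+2^{-6}+e^{-0.065D}<\frac12$. Hence $15A+8>D/100$, which gives $A\ge D/3000$. The bound on $Q$ follows because~\eqref{eq:crude} implies $R_H(4\gamma)\le8\gamma Q$.
\end{proof}

Next we bound $H$ from above. As in other time--space trade-offs~\cite{KSW}, we cut the computation into pieces.

\begin{lemma}\label{lem:cut}
Let $0<\gamma\le\frac1{32}$, let $n,q,m$ be positive integers, and let $h=h_{n,q,m}$. If $Q\ge1$, then
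\[
 R_H(4\gamma)\le2Q\,\kappa(8\gamma,n)+N\,R_h(4\gamma),\qquad\text{where }N=\frac Tn+\frac Qq+\frac Mm .
\]
\end{lemma}
\begin{proof}
Along every branch, group the operations other than readouts into consecutive nonempty windows. Close a window when the next step is a readout or the end of the algorithm. Also close it as soon as it is \emph{full}, meaning that it contains $n$ operations, $q$ queries or $m$ measurements. This rule divides the decision tree of the algorithm into readouts and windows.

Call a window \emph{fresh} if it begins at the start of the algorithm or directly after a readout. Its input is then a multiple of $\ket{0^S}$. A branch meets at most $T$ fresh windows. Every other window follows a full one, so a branch meets at most $N$ of them.

Let $\kappa=\kappa(8\gamma,n)$, and let $h^0$ be the function from Proposition~\ref{prop:any}(i) with $s=8\gamma$. Fix $w$. Multiply each query in a fresh window by $e^{-\kappa}$, each fresh window as a whole by $e^{-h^0(w)}$, and each other window by $e^{-h(w)}$. By the definitions of $h^0$ and $h$, no window now increases the squared norm summed over its branches. Readouts preserve that sum. The modified final vector therefore has norm at most $1$. Undoing the modification on each branch gives
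\[
 H(w)\le\kappa Q+T\,h^0(w)+N\,h(w).
\]
Average over $w=\theta+4\ci\gamma\xi$ and use $R_{h^0}(4\gamma)\le\kappa/T$.
\end{proof}

\begin{proposition}\label{prop:signs}
There is a constant $c_1>0$ with the following property. Let $D\ge1600$ and $0<\gamma\le\frac1{32}$, and suppose that an algorithm solves the $(D,\gamma)$-sign problem with $Q\le c_1D/\gamma^2$.
\begin{enumerate}
\item[(a)] It satisfies $Q^3TS\Lambda=\Omega(D^5/\gamma^4)$.
\item[(b)] If $M\le c_1D/\gamma$, it also satisfies $Q^2TS\Lambda=\Omega(D^4/\gamma^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $a\le c_0/32$ be a small constant, fixed below, and let $c_1=a/8$. In each case we choose a real number $N_0\le Q$ and set
\[
 n=\lceil T/N_0\rceil\le2T/N_0,\qquad q=\lceil Q/N_0\rceil\le2Q/N_0 .
\]
We choose $m$ so that $M/m\le N_0$. Lemmas~\ref{lem:growth} and~\ref{lem:cut}, together with $\gamma^2Q\le aD$, then give
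\begin{equation}\label{eq:master}
 c_0D\le O\big(aD+\gamma Q\sqrt{n\Lambda/D}\big)+3N_0R_h(4\gamma).
\end{equation}
The constants hidden in $O(\cdot)$ in this proof do not depend on $a$. We will bound the last term by $O(aD+\gamma Q\sqrt{n\Lambda/D})$ as well. For small enough $a$, this yields $\gamma Q\sqrt{n\Lambda/D}=\Omega(D)$, that is,
\begin{equation}\label{eq:goal}
 n\Lambda=\Omega\Big(\frac{D^3}{\gamma^2Q^2}\Big).
\end{equation}

For (a), let $s=aD/(\gamma Q)$, $N_0=Qs^2/S$ and $m=n$. The assumed upper bound on $Q$ gives $s\ge8\gamma$, and the lower bound in Lemma~\ref{lem:growth} gives $s\le\frac14$. By Lemma~\ref{lem:psh}(i) and Proposition~\ref{prop:any}(ii),
\[
 N_0R_h(4\gamma)\le N_0\,\frac{8\gamma}s\big(S+2q\,\kappa(s,n)\big)=O\big(\gamma Qs+\gamma Q\sqrt{n\Lambda/D}\big).
\]
Since $\gamma Qs=aD$, we obtain~\eqref{eq:goal}. Substituting $n\le2\gamma^2QTS/(aD)^2$ proves (a).

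For (b), let $N_0=aD/(\gamma S)$ and $m=S$. Then $M/m\le N_0$. Lemma~\ref{lem:growth} gives $Q/N_0\ge S$, so $S\le q\le n$. If $n\Lambda>D$, then~\eqref{eq:goal} follows directly from $\gamma Q=\Omega(D)$. Otherwise Lemma~\ref{lem:psh}(i) and Proposition~\ref{prop:few} give
\[
 N_0R_h(4\gamma)\le16\gamma N_0\big(2S+8q\sqrt{n\Lambda/D}\big)=O\big(aD+\gamma Q\sqrt{n\Lambda/D}\big),
\]
and~\eqref{eq:goal} follows from~\eqref{eq:master}. Substituting $n\le2\gamma TS/(aD)$ proves (b).
\end{proof}

\subsection{Lower bounds on tomography}\label{sec:tomo}

We return to the model of Section~\ref{sec:model}. One reduction handles both pure and mixed states. Its case $r=1$ shows that the bounds also hold when the global phase is ignored.

\begin{theorem}\label{thm:main}
There are constants $c,\eps_0,d_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and all powers of two $d\ge d_0$ and $r\le d/4$. Consider an algorithm for one of these tasks:
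\begin{itemize}
\item estimating a pure state in $\C^d$ to $\ell_2$-error $\eps$, in which case $r=1$;
\item estimating a density matrix $\rho\in\C^{d\times d}$ of rank at most $r$ to trace-norm error $\eps$, given a unitary that prepares a purification in $\C^d\otimes\C^r$.
\end{itemize}
Then $Q=\Omega(dr/\eps)$. If $Q\le c\,dr/\eps^2$, then
\[
 Q^3\,T\,S=\Omega\Big(\frac{(dr)^5}{\eps^4\log d\,\log(ST)}\Big).
\]
If in addition $M\le c\,dr/\eps$, then
\[
 Q^2\,T\,S=\Omega\Big(\frac{(dr)^4}{\eps^3\log d\,\log(ST)}\Big).
\]
\end{theorem}
\begin{proof}
If $\nrm{\tilde\alpha-\alpha}\le\eps$, then $\nrm{\tilde\alpha\tilde\alpha^\dagger-\alpha\alpha^\dagger}_1\le3\eps$. So it suffices to treat the second task.

\emph{The hard states.} Let $D=dr/2$. In the definition of $U_\theta$, take $\ket0$ to be $\ket0\ket0$, and take $\ket1,\dots,\ket D$ to be the states $\ket j\ket k$ with $d/2\le j<d$ and $k\in[r]$. The vector $\ket\iota=r^{-1/2}\sum_{k\in[r]}\ket{k+1}\ket k$ is orthogonal to all of them, so $U_\theta$ fixes it. Let $W$ be a fixed unitary with $W\ket0=(\ket\iota+\ket0)/\sqrt2$. Then $U_\theta W$ prepares $(\ket\iota+\ket{\psi_\theta})/\sqrt2$.

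Let $\rho_\theta$ be the reduced state on $\C^d$. Its block with rows $d/2,\dots,d-1$ and columns $1,\dots,r$ is $X_\theta/(2\sqrt r)$, where $X_\theta$ has entries $e^{\ci\theta_{jk}}/\sqrt D$. Moreover,
\[
 X_{\theta+\gamma\xi}=\cos\gamma\;X_\theta+\ci\sin\gamma\;Y_\xi,\qquad(Y_\xi)_{jk}=\xi_{jk}e^{\ci\theta_{jk}}/\sqrt D .
\]

\emph{Decoding the signs.} A real $d'\times r$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt{d'}+\sqrt r)$ with probability at least $0.995$~\cite[Proposition 2.4]{RV}. Apply this to the real and imaginary parts of $\sqrt D\,Y_\xi$. For an absolute constant $C$ and every $\theta$, we get $\nrm{Y_\xi}\le C/\sqrt r$ with probability at least $0.99$.

Set $\gamma=16C\eps$, which is at most $\frac1{32}$ if $\eps_0$ is small. Run the algorithm on $U_{\theta+\gamma\xi}W$, and let $\tilde\rho$ be its output. The decoder, who knows $\theta$, returns any $\xi'$ with
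\[
 \nrm{Y_{\xi'}}\le C/\sqrt r\qquad\text{and}\qquad\nrm{\rho_{\theta+\gamma\xi'}-\tilde\rho}_1\le\eps .
\]
With probability at least $\frac23-0.01$, the true $\xi$ satisfies both conditions. Taking a block does not increase the trace norm, so in that case $\nrm{Y_\xi-Y_{\xi'}}_1\le4\sqrt r\,\eps/\sin\gamma$. Therefore
\[
 \frac4D\,\mathrm{dist}(\xi,\xi')=\nrm{Y_\xi-Y_{\xi'}}_2^2\le\nrm{Y_\xi-Y_{\xi'}}\,\nrm{Y_\xi-Y_{\xi'}}_1\le\frac{8C\eps}{\sin\gamma}\le1 .
\]

\emph{Making the set of operations finite.} Replace each gate by a nearest element of a fixed $\frac1{100T}$-net of size $T^{O(1)}$. This changes the final state, including the record of outcomes, by at most $\frac1{100}$. The success probability remains above $\frac12$, and by averaging we can fix the controller's randomness.

Replace each query to $U_{\theta+\gamma\xi}W$ or its inverse by a query to $U_{\theta+\gamma\xi}$ and one application of $W$ or $W^\dagger$, with the same control. This at most doubles $T$. There are $S^{O(\log d)}$ ways to place these operations on the qubits, so $\Lambda=O(\log d\,\log(ST))$. We now have a deterministic algorithm for the $(D,\gamma)$-sign problem. Lemma~\ref{lem:growth} and Proposition~\ref{prop:signs} give the three bounds.
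\end{proof}

The logarithms in the theorem can be absorbed into $\Omt(\cdot)$, because the last two bounds are trivial when $ST>(d/\eps)^{10}$. The proof uses the gate set only through $\Lambda$. The bounds therefore persist, up to polylogarithmic factors, if we add any fixed family of $2^{\mathrm{polylog}(d/\eps)}$ unitaries at unit cost. An example is the family of indexed-SWAP gates whose index and memory registers are intervals of consecutive qubits.

\begin{corollary}\label{cor:tight}
Let $d\ge d_0$ and $\eps\le\eps_0$. There is $S_0=\mathrm{polylog}(d/\eps)$ such that for $S_0\le S\le d$ the following statements hold for pure-state tomography with $\ell_2$-error $\eps$ on $S$ qubits.
\begin{enumerate}
\item Among algorithms with at most $cd/\eps$ mid-circuit measurements, and also among those with none, the least number of operations is
\[
 \Tht\Big(\min\Big\{\frac d{\eps^2},\ \frac{d^{4/3}}{S^{1/3}\eps}\Big\}\Big).
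\]
\item For $d/\eps\le Q_0\le d^{4/3}/(S^{1/3}\eps)$ there is an algorithm with $M=0$, $Q=\Ot(Q_0)$ and $T=\Ot(d^4/(\eps^3Q_0^2S))$. Thus the last bound of Theorem~\ref{thm:main} is attained throughout this range.
\item With arbitrary measurements, $Q\le Ld/\eps$ for some $1\le L\le c/\eps$ implies $T=\Omt(d^2/(L^3S\eps))$. For $L=\mathrm{polylog}(d/\eps)$ this matches the case $Q_0=d/\eps$ of item 2.
\item With arbitrary measurements and any number of queries,
\[
 T=\Omt\Big(\min\Big\{\frac d{\eps^2},\ \frac{d^{5/4}}{S^{1/4}\eps}\Big\}\Big).
\]
\end{enumerate}
For $r\le d/4$, the same statements hold with $dr$ in place of $d$ for trace-norm tomography of states of rank at most $r$ from a purification in $\C^d\otimes\C^r$.
\end{corollary}
\begin{proof}
For item 2, apply Theorem~\ref{thm:alg} with $p=\Theta(S/S_0)$ and $k=\Theta(d^3/(\eps Q_0)^2)$, rounding both down to powers of two. Before rounding, $k$ lies between $(S^2d)^{1/3}\ge S$ and $d$. In this range the second term in the bound on $T$ dominates. The upper bound in item 1 follows from the largest choice of $Q_0$ and from Lemma~\ref{lem:sample}. All lower bounds follow from Theorem~\ref{thm:main} and $T\ge Q$. For the mixed-state upper bounds, estimate the purification to $\ell_2$-error $\eps/3$ and take the partial trace, as in~\cite{ACGN}.
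\end{proof}

\section{Open problems}

\paragraph{Frequent mid-circuit measurements.}
If an algorithm may use both many mid-circuit measurements and many more than $d/\eps$ queries, our bounds do not meet. For $\eps\le d^{-1/3}$, the overhead over $d/\eps$ lies between $(d/S)^{1/4}$ and $(d/S)^{1/3}$. We conjecture that $\frac13$ is the right exponent. Our proof loses through the term $s^2$ in $\kappa(s,n)$. That term cannot simply be dropped from Lemma~\ref{lem:adaptive}, since preparing and measuring copies of the state already produces it.

\paragraph{Large purifying registers.}
The mixed-state lower bounds apply to larger purifying registers too, but our algorithm matches them only when that register has dimension $O(r)$. The $\Ot(dr/\eps)$-query algorithm of~\cite{ACGN} has no such restriction. Can its number of operations be reduced to $\Ot(dr/\eps)$, for purifying registers of polynomial dimension?

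\paragraph{Algorithms that use tomography.}
Our bounds treat $U$ as a black box. They limit generic replacements for the tomography subroutine of~\cite{CGW}, but they do not show that computing a top eigenvector requires QRAM. It would be interesting to prove a trade-off between gates and qubits for that problem directly.

\begin{thebibliography}{99}\small

\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini. Quantum tomography using state-preparation unitaries. \emph{SODA}, 2023. arXiv:2207.08800.

\bibitem{BBG} R.~Beals, S.~Brierley, O.~Gray, A.~W.~Harrow, S.~Kutin, N.~Linden, D.~Shepherd and M.~Stather. Efficient distributed quantum computing. \emph{Proc.\ R.\ Soc.\ A} 469, 2013. arXiv:1207.2307.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp.\ Math.} 305, 2002.

\bibitem{CNS} A.~Chailloux, M.~Naya-Plasencia and A.~Schrottenloher. An efficient quantum collision search algorithm and implications on symmetric cryptography. \emph{ASIACRYPT}, 2017.

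\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang and J.~Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021. arXiv:2111.05881.

\bibitem{CGW} Y.~Chen, A.~Gily\'en and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. \emph{SODA}, 2025. arXiv:2405.14765.

\bibitem{FGGS} E.~Farhi, J.~Goldstone, S.~Gutmann and M.~Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Phys.\ Rev.\ A} 60, 1999.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. \emph{STOC}, 2019. Numbering as in arXiv:1806.01838.

\bibitem{GR} L.~Grover and T.~Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.

\bibitem{HKOT} J.~Haah, R.~Kothari, R.~O'Donnell and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023.

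\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum time--space tradeoff for finding multiple collision pairs. \emph{TQC}, 2021.

\bibitem{HKW} W.~J.~Huggins, T.~Khattar and N.~Wiebe. Productionizing quantum mass production. arXiv:2506.00132, 2025.

\bibitem{JR} S.~Jaques and A.~G.~Rattew. QRAM: a survey and critique. arXiv:2305.10310, 2023.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

\bibitem{KSW} H.~Klauck, R.~\v Spalek and R.~de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. \emph{SIAM J.\ Comput.} 36, 2007.

\bibitem{Kre} W.~Kretschmer. Quantum mass production theorems. arXiv:2212.14399, 2022.

\bibitem{LC} G.~H.~Low and I.~L.~Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391, 2017.

\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

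\bibitem{RV} M.~Rudelson and R.~Vershynin. Non-asymptotic theory of random matrices: extreme singular values. \emph{Proc.\ ICM}, 2010.

\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
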